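\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eig}{\operatorname{eig}}

\title{The cost of inverse-free Bayesian linear inversion\\ with correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krylov methods such as the projected Newton method compute the regularized solution of a Bayesian linear inverse problem, together with its regularization parameter, without inverting the prior covariance. However, every iteration applies the inverse of the noise covariance $M$. This paper determines, up to logarithmic factors and in exact arithmetic, the worst-case cost when $M$ is available only through matrix-vector products. Scale the problem so that $M\succeq I$ and the Lagrange multiplier is at most one. Let $\gamma_j$ bound the $j$th squared singular value of the whitened forward operator, and let $1+\kappa_j$ bound the $j$th eigenvalue of $M$. Up to logarithmic factors, $p$ forward or adjoint products and $q$ products with $M$ suffice if and only if
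\[
p^2\ge 1+\gamma_p,\qquad q^2\ge 1+\kappa_q,\qquad (p+q)^2\ge(1+\gamma_p)(1+\kappa_{p+q}).
\]
Sufficiency is proved by a randomized inverse-free method. Necessity holds for all adaptive randomized algorithms, at a fixed small accuracy and for $\gamma_1$ above an absolute constant. The two counts cannot in general be minimized together. For algebraically decaying singular values and ill-conditioned noise, they lie on an explicit trade-off curve that has the usual inner--outer iteration at one end.
\end{abstract}

\section{Introduction}

A discrete linear inverse problem asks for $x\in\R^n$ given the data
\[
b=Ax+e,\qquad A\in\R^{m\times n},\qquad e\sim\mathcal N(0,M).
\]
Let the prior be $\mathcal N(0,\lambda N)$, with $M$ and $N$ positive definite, and write $\|v\|_B^2=v^\top Bv$. The posterior mean is
\begin{equation}\label{tikh}
x_\lambda=\operatorname*{argmin}_{x}\ \{\lambda\|Ax-b\|_{M^{-1}}^2+\|x\|_{N^{-1}}^2\}.
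\end{equation}
The parameter $\lambda$ is rarely known. The discrepancy principle selects it as the Lagrange multiplier $\lambda^*$ of
\begin{equation}\label{ncm}
\min_x\ \|x\|_{N^{-1}}^2\quad\text{s.t.}\quad \|Ax-b\|^2_{M^{-1}}\le\rho^2,
\end{equation}
where $\rho^2$ is usually slightly larger than $m$.

For large problems, the covariances cannot be factorized. Li \cite{Li} solved \eqref{ncm} by combining the projected Newton method of \cite{CSV} with the generalized Golub--Kahan bidiagonalization \cite{CS}. His method needs only products with $N$, but it applies $M^{-1}$ at every step. He points out that this becomes the dominant expense for correlated noise, and that his method may then not be the best choice. He also asks how the speed of convergence depends on $A$, $M$ and $N$. We study the question behind both remarks: how many products with $A$ and with $M$ does problem \eqref{ncm} require?

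There are two standard ways to proceed. One can apply $M^{-1}$ by an inner iteration; see \cite{GY} for inner--outer methods. The number of products with $M$ is then the inner count times the outer count. Alternatively, one can iterate on $\lambda ANA^\top+M$, as is done in data assimilation \cite{PSAS}. No inverse appears, but the ill-conditioning of $M$ is then paid for in forward and adjoint solves. One would like to combine the forward cost of the first approach with the cost of a single solve with $M$. Gradient sliding \cite{LO} achieves such a separation for a sum of two convex functions whose smoothness is measured in a common known norm. In an inverse problem, however, the natural norm for $A$ is defined by $M^{-1}$, which is the very operator that is expensive.

The closest lower bounds concern a single matrix. The deterministic theory is due to Nemirovsky \cite{Nem}. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} treated randomized algorithms through the smallest eigenvalue of a Wishart matrix. Matrices with outlying eigenvalues are treated in \cite{DLNR}, and the sharp dependence on the condition number and the accuracy is obtained in \cite{DEM,Sha}. These bounds do not show how one kind of product can be exchanged for another.

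The main contributions of this paper are as follows.
\begin{itemize}
\item For arbitrary bounds on the whitened singular values and on the eigenvalues of $M$, we characterize all attainable pairs of product counts up to logarithmic factors (Theorem~\ref{main}). The result is for the worst case in exact arithmetic, given a lower bound on the eigenvalues of $M$ and an upper bound on $\lambda^*$.
\item We give a method that attains every such pair and returns both the solution and the parameter. It neither inverts nor factorizes a covariance, and its cost is independent of the conditioning of $N$.
\item We prove the matching lower bound for all randomized algorithms, at a fixed small accuracy and when the largest signal-to-noise ratio may exceed an absolute constant. In the hard problem, $M$ is a shifted Wishart matrix and $AA^\top$ is a Schur complement of the same matrix. The conditional Wishart property used in \cite{BHSW} fails here, and we replace it by a description of the conditional law after a linear solve.
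\end{itemize}

Section~\ref{sec2} formulates the problem and states the main theorem. Section~\ref{sec3} presents the method, and Section~\ref{sec4} proves the lower bound. Section~\ref{sec5} gives consequences and examples, and Section~\ref{sec6} concludes. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $\eig_j$ denotes the $j$th largest eigenvalue, taken as zero for $j>m$.

\section{Noise constrained minimization without inverses}\label{sec2}

\subsection{Data-space formulation}
Define
\[
K=ANA^\top,\qquad z_\lambda=(\lambda K+M)^{-1}b,\qquad D(\lambda)=\|Ax_\lambda-b\|_{M^{-1}}.
\]
The following standard identities express the solution and the discrepancy without $M^{-1}$ or $N^{-1}$.

\begin{lemma}\label{basic}
Let $b\ne0$ and $\lambda\ge0$. Then $x_\lambda=\lambda NA^\top z_\lambda$ and $D(\lambda)=\|z_\lambda\|_M$. The norm $\|x_\lambda\|_{N^{-1}}$ is nondecreasing in $\lambda$, and
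$-\eig_1(M^{-1}K)\le(\log D)'\le0$. If $b=Ax^\circ$, then $D(1)\le\frac12\|x^\circ\|_{N^{-1}}$.
\end{lemma}
\begin{proof}
For $x=\lambda NA^\top z_\lambda$ we have $b-Ax=Mz_\lambda$, so $x$ satisfies the normal equations of \eqref{tikh}. Let $g_i$ be the eigenvalues of $M^{-1/2}KM^{-1/2}$, and let $c_i$ be the coefficients of $M^{-1/2}b$ in an orthonormal eigenbasis. Then
\[
D(\lambda)^2=\sum_i\frac{c_i^2}{(1+\lambda g_i)^2},\qquad
\|x_\lambda\|_{N^{-1}}^2=\sum_i\frac{\lambda^2g_ic_i^2}{(1+\lambda g_i)^2}.
\]
These formulas give the monotonicity and the derivative bound. If $b=Ax^\circ$, then $c_i=\sqrt{g_i}\,a_i$ with $\sum a_i^2\le\|x^\circ\|_{N^{-1}}^2$, and the last claim follows from $g/(1+g)^2\le1/4$.
\end{proof}

Fix $m$ and $\rho>0$. Let $\gamma=(\gamma_j)$ and $\kappa=(\kappa_j)$ be nonincreasing nonnegative sequences that vanish for $j>m$. We denote by $\mathcal P(\gamma,\kappa)$ the class of problems, with $n$ arbitrary, that satisfy the following assumption.

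\begin{assumption}\label{ass}
For $1\le j\le m$,
\[
\eig_j(M^{-1}K)\le\gamma_j,\qquad 1\le\eig_j(M)\le1+\kappa_j,
\]
and moreover $D(1)\le\rho<D(0)$.
\end{assumption}

The last condition says that \eqref{ncm} has the solution $x^*=x_{\lambda^*}$ with $D(\lambda^*)=\rho$ and $0<\lambda^*\le1$; compare \cite[Theorem 2.1]{Li}. Given a lower bound on the eigenvalues of $M$ and an upper bound on $\lambda^*$, both normalizations are obtained by rescaling $M$, $N$ and $\rho$. The numbers $\eig_j(M^{-1}K)$ are the squared singular values of $M^{-1/2}AN^{1/2}$. They are the signal-to-noise ratios of the data components, and their decay measures the ill-posedness.

\subsection{Cost model and main result}
We call $x$ an \emph{$\varepsilon$-solution} if
\[
\|Ax-b\|_{M^{-1}}\le(1+\varepsilon)\rho,\qquad \|x\|_{N^{-1}}\le(1+\varepsilon)\|x^*\|_{N^{-1}}.
\]
An algorithm knows $b$, $\rho$, $\gamma$, $\kappa$ and $N$. It learns about $A$ and $M$ through \emph{model products} $Av$ or $A^\top v$, and \emph{noise products} $Mv$. It may choose these vectors adaptively and at random, and may perform any measurable computation on the exact answers. Its output need not lie in a Krylov subspace.

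A pair $(p,q)$ of positive integers is \emph{admissible} if
\begin{equation}\label{adm}
p^2\ge1+\gamma_p,\qquad q^2\ge1+\kappa_q,\qquad (p+q)^2\ge(1+\gamma_p)(1+\kappa_{p+q}).
\end{equation}
Increasing $p$ or $q$ preserves admissibility.

\begin{theorem}\label{main}
There are absolute constants $C$ and $\varepsilon_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $(p,q)$ be admissible, let $0<\varepsilon\le1$, and put $L=\log(2m)+\log^2((2+\gamma_1)/\varepsilon)$. Algorithm~\ref{alg} uses at most $CLp$ model products, $CLp$ products with $N$, and $CLq$ noise products. For every problem in $\mathcal P(\gamma,\kappa)$, with probability at least $2/3$, it returns an $\varepsilon$-solution $x$ and a parameter $\lambda$ such that
\[
\rho\le D(\lambda)\le(1+\varepsilon)\rho,\qquad \|x-x_\lambda\|_{N^{-1}}\le\varepsilon\|x_\lambda\|_{N^{-1}}.
\]
\item[(b)] Let $\gamma_1\ge C$ and $p,q\ge1$. Suppose that an algorithm uses at most $p$ model products and $q$ noise products, and returns an $\varepsilon_0$-solution of each problem in $\mathcal P(\gamma,\kappa)$ with probability at least $2/3$. Then $(\lceil Cp\log 2p\rceil,\lceil Cq\rceil)$ is admissible.
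\end{enumerate}
\end{theorem}

The first inequality in \eqref{adm} describes the cost when $M$ is known, and the second describes the cost of one solve with $M$. Both are of the single-matrix type studied in \cite{BHSW,DLNR}. The third inequality couples the two operators and is the main content of the theorem. Only model products can remove large eigenvalues of $M^{-1}K$, so $\gamma$ carries the index $p$. Both kinds of product can remove the effect of large eigenvalues of $M$, so $\kappa$ carries the index $p+q$.

\section{An inverse-free method with shifted inner solves}\label{sec3}

The method has three steps.
\begin{enumerate}
\item[Step 1:] \emph{Capture the large eigenvalues} by a low-rank approximation, computed once.
\item[Step 2:] \emph{Solve the data-space system} by preconditioned conjugate gradients (PCG). A shift in the preconditioner divides the work between the two kinds of product.
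\item[Step 3:] \emph{Determine the parameter} from $D(\lambda)=\|z_\lambda\|_M$.
\end{enumerate}
The ingredients are known: randomized subspace iteration \cite{HMT}, polynomial preconditioning \cite{JMP}, and the behavior of PCG in the presence of outliers \cite{AL}. Case 2 below is a deflated linear version of gradient sliding \cite{LO}. A shift of $M$ is also used to recondition error covariances \cite{Tab}. Here it enters only the preconditioner, so the statistical model is unchanged. The proofs are given in Section~\ref{proofs}.

\subsection{Derivation of the method}

\noindent\textbf{Step 1: Capture the large eigenvalues.}

\begin{lemma}\label{sketch}
Let $T\succeq0$ be of order $m$ and let $k\ge1$. With $O(k\log2m)$ products with $T$, one can compute $\widehat T\succeq0$ of rank at most $4k$ such that $\|T-\widehat T\|\le24\eig_k(T)$ with probability at least $5/6$.
\end{lemma}

Let $(p,q)$ be admissible and put $\Gamma=1+\gamma_p$. If $p\le q$, we apply the lemma to $M$ with $k=p+q$. If $p>q$, we apply it to $M$ with $k=q$ and to $K$ with $k=3p$. Each product with $K$ costs two model products and one product with $N$.

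\medskip
\noindent\textbf{Step 2: Solve the data-space system.}

\begin{lemma}\label{poly}
Let $T\succeq\theta I$ with $\theta>0$, and let $\widehat T$ be a known symmetric matrix with $\|T-\widehat T\|\le E$. There is a symmetric matrix $P$ with $\frac12T^{-1}\preceq P\preceq\frac32T^{-1}$ that can be applied using at most $\lceil(1+2E/\theta)^{1/2}\rceil$ products with $T$.
\end{lemma}

We run PCG on $(\lambda K+M)z=b$ from $z=0$, with the preconditioner $P$ given by the following data:
\[
\begin{array}{l|llll}
 & T & \widehat T & \theta & E\\ \hline
\text{Case 1: }p\le q & M+\theta I & \widehat M+\theta I & p^2/\Gamma & 96q^2/\Gamma\\[2pt]
\text{Case 2: }p>q & \lambda K+\widehat M+\theta I & \lambda\widehat K+\widehat M+\theta I & 24q^2 & 96p^2
\end{array}
\]
The inner iteration uses no model products in Case 1 and no noise products in Case 2. In both cases, $\widehat T$ is a multiple of the identity plus a matrix of rank $O(p+q)$. Hence only systems of that order are solved directly.

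\begin{proposition}\label{solve}
With probability at least $2/3$, Step 1 is such that the following holds for all $\lambda\in[0,1]$ and $\delta\in(0,1/2]$. After $O(\min\{p,q\}\log\delta^{-1})$ iterations, PCG returns $\widetilde z_\lambda$ with
\[
\|\widetilde z_\lambda-z_\lambda\|_{\lambda K+M}\le\delta\|z_\lambda\|_{\lambda K+M}.
\]
These iterations use $O(p\log\delta^{-1})$ products with $K$ and $O(q\log\delta^{-1})$ products with $M$.
\end{proposition}

\noindent\textbf{Step 3: Determine the parameter.}
We apply bisection to $\widetilde D(\lambda)=\|\widetilde z_\lambda\|_M$.

\begin{algo}\label{alg}
The input is an admissible pair $(p,q)$ and a tolerance $\varepsilon\in(0,1]$.
\begin{enumerate}
\item Carry out Step 1. Use $\delta=\varepsilon^2/(50(1+\gamma_1))$ in every solve.
\item If $\widetilde D(0)\le(1+0.9\varepsilon)\rho$, return $(x,\lambda)=(0,0)$. Otherwise start with the interval $[0,1]$.
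\item Let $\lambda$ be the midpoint of the interval. If $\widetilde D(\lambda)>(1+0.6\varepsilon)\rho$, keep the right half. If $\widetilde D(\lambda)<(1+0.2\varepsilon)\rho$, keep the left half. Repeat until neither inequality holds.
\item Return $x=\lambda NA^\top\widetilde z_\lambda$ and $\lambda$.
\end{enumerate}
A run that breaks down or exhausts the budget in Theorem~\ref{main}(a) returns $(0,0)$.
\end{algo}

\subsection{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{sketch}]
Put $l=\max\{k,2\}$. If $2l>m$, read all columns of $T$. Otherwise, let $V$ be an orthonormal basis for the range of $T^{2t+1}\Omega$, where $\Omega$ is an $m\times2l$ standard Gaussian matrix. By \cite[Theorem 1.2]{HMT},
\[
\E\|T-VV^\top T\|\le\Big(1+4\sqrt{2m/(l-1)}\Big)^{1/(2t+1)}\eig_{l+1}(T).
\]
For some $t=O(\log2m)$, the right side is at most $2\eig_k(T)$. Take $\widehat T=VV^\top TVV^\top$. Then $\|T-\widehat T\|\le2\|T-VV^\top T\|$, and Markov's inequality gives the claim.
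\end{proof}

\begin{proof}[Proof of Lemma~\ref{poly}]
Let $B=\widehat T+EI$ and $\chi=1+2E/\theta$. Then $T\preceq B\preceq\chi T$. The scaled Chebyshev polynomial $\phi$ of degree $\lceil\sqrt\chi\rceil$ with $\phi(0)=1$ satisfies $|\phi|\le2e^{-2}<1/2$ on $[1/\chi,1]$. Put $\psi(t)=(1-\phi(t))/t$ and $P=\psi(B^{-1}T)B^{-1}$. This matrix is symmetric, and $PT=I-\phi(B^{-1}T)$ has its spectrum in $[1/2,3/2]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{solve}]
Assume that the calls to Lemma~\ref{sketch} succeed. There are at most two, so this has probability at least $2/3$.

\emph{Case 1: $p\le q$.} By \eqref{adm}, $\theta\ge1$ and $\eig_{p+q}(M)\le4q^2/\Gamma$. Thus $\|T-\widehat T\|\le E$, and one application of $P$ costs $O(q/p)$ noise products. Since $M\preceq T\preceq2\theta M$, all eigenvalues of $P(\lambda K+M)$ are at least $1/(4\theta)$, and fewer than $p$ of them exceed $3\Gamma/2$. The ratio of these two bounds is $6p^2$.

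Multiply a Chebyshev residual polynomial for $[1/(4\theta),3\Gamma/2]$ by a factor $1-t/\mu$ for each eigenvalue $\mu$ above that interval. Each such factor has modulus at most one on the interval. The minimization property of PCG now gives relative error $\delta$ after $p+O(p\log\delta^{-1})$ iterations.

\emph{Case 2: $p>q$.} Since $\eig_q(M)\le q^2$, we have $\|M-\widehat M\|\le\theta$. The min--max principle and \eqref{adm} give
\[
\eig_{3p}(K)\le\gamma_p(1+\kappa_{p+q})\le4p^2.
\]
Thus $\|T-\widehat T\|\le E$, and one application of $P$ costs $O(p/q)$ products with $K$. Moreover,
\[
\lambda K+M\preceq T\preceq\lambda K+M+2\theta I\preceq49q^2(\lambda K+M).
\]
The preconditioned condition number is therefore $O(q^2)$, and $O(q\log\delta^{-1})$ iterations suffice.

In either case, an iteration applies each of $K$, $M$ and $P$ once. This gives the stated counts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
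We work on the event of Proposition~\ref{solve}. Put $\Gamma_1=1+\gamma_1$. For $\lambda\le1$ we have $M\preceq\lambda K+M\preceq\Gamma_1M$, and so
\begin{equation}\label{err}
\|\widetilde z_\lambda-z_\lambda\|_{\lambda K+M}\le\delta\sqrt{\Gamma_1}\,D(\lambda),\qquad
|\widetilde D(\lambda)-D(\lambda)|\le\frac{\varepsilon}{50}D(\lambda).
\end{equation}
If the algorithm stops in line 2, then $D(0)\le(1+\varepsilon)\rho$, and $(0,0)$ has the required properties.

Otherwise $D(0)\ge(1+0.85\varepsilon)\rho$. By \eqref{err}, the bisection interval always contains the point at which $D=(1+0.4\varepsilon)\rho$. By Lemma~\ref{basic}, the midpoint is accepted once the interval has length at most $\varepsilon/(20\Gamma_1)$. Hence there are $O(\log(2\Gamma_1/\varepsilon))$ solves, which proves the cost bounds.

At the accepted parameter, $\rho<D(\lambda)\le(1+0.65\varepsilon)\rho$. Therefore $\lambda<\lambda^*$ and
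\[
\|x^*\|_{N^{-1}}\ge\|x_\lambda\|_{N^{-1}}\ge\frac{D(0)-D(\lambda)}{\sqrt{\Gamma_1}}\ge\frac{\varepsilon\rho}{5\sqrt{\Gamma_1}}.
\]
On the other hand, \eqref{err} gives
\[
\|x-x_\lambda\|_{N^{-1}}=\lambda\|\widetilde z_\lambda-z_\lambda\|_K\le\frac{\varepsilon^2\rho}{25\sqrt{\Gamma_1}},\qquad
\|A(x-x_\lambda)\|_{M^{-1}}\le\frac{\varepsilon^2\rho}{25}.
\]
The remaining assertions follow from the triangle inequality.
\end{proof}

\section{Lower bound analysis}\label{sec4}

This section proves Theorem~\ref{main}(b). Let $G$ be a $d\times d$ matrix with independent standard Gaussian entries. Let $G_2$ consist of its last $d-r$ rows, and let $\Pi$ be the orthogonal projector onto $\ker G_2$. Put
\[
A_0=G\Pi,\qquad W=GG^\top,\qquad \zeta=\|G^{-1}e_1\|.
\]
Only the first $r$ rows of $A_0$ are nonzero, and the nonzero block of $A_0A_0^\top$ is a Schur complement of $W$. The vector $G^{-1}e_1$ lies in $\ker G_2$, so it is the minimum-norm solution of $A_0x=e_1$. The key result says that its norm is hard to estimate, even when products with $A_0$ and $W$ are combined.

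\begin{theorem}\label{core}
There are absolute constants $C_0,\delta_0>0$ with the following property. Let $p\ge1$, $q\ge0$, $r\ge2$, and
\[
r\ge C_0\,p\log r,\qquad d\ge\max\{2r,C_0q\}.
\]
Consider an algorithm that makes at most $p$ products with $A_0$ or $A_0^\top$ and at most $q$ products with $W$, and then answers ``small'' or ``large''. Then
\[
\mathrm{err}:=\Prob(\text{``large''},\ \zeta\le20)+\Prob(\text{``small''},\ \zeta\ge100)\ge\delta_0.
\]
\end{theorem}

As in \cite{BHSW}, we show that the answers cannot rule out that $G$ is nearly singular. The difficulty is that each product with $A_0$ contains a linear solve, which multiplies the conditional density of $G$ by a polynomial. Lemmas~\ref{cond} and~\ref{post} identify these polynomials. Lemmas~\ref{gauss} and~\ref{pivot} show that they have little effect on the probability of near singularity.

\begin{lemma}\label{cond}
Let $G$ have a density $\pi$ on a finite-dimensional affine space $\mathcal A$. Let $\mathcal L$ be an affine map from $\mathcal A$ to square matrices with $\det\mathcal L\not\equiv0$, and let $f$ be a fixed vector. Given $\xi=\mathcal L(G)^{-1}f$, the law of $G$ almost surely has a density on the affine space
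\[
\mathcal A_\xi=\{G\in\mathcal A:\mathcal L(G)\xi=f\}.
\]
This density is proportional to $\pi|h|$, where $h$ is a polynomial on $\mathcal A_\xi$ that divides the restriction of $\det\mathcal L$ to $\mathcal A_\xi$.
\end{lemma}
\begin{proof}
Let $\Phi(G)=\mathcal L(G)^{-1}f$, and let $\mathcal L'$ be the linear part of $\mathcal L$. The derivative of $\Phi$ is
\[
d\Phi_G=-\mathcal L(G)^{-1}J_\xi,\qquad J_\xi X=\mathcal L'(X)\xi,\qquad \xi=\Phi(G).
\]
Its rank depends only on $\xi$. Since $\Phi$ is rational, the maximal rank $k$ is attained on an open set of full measure. The image of this set is semialgebraic of dimension $k$. After removal of a relatively closed semialgebraic subset of smaller dimension, it is a smooth $k$-dimensional manifold $\mathcal Y$; see \cite[Chapters 2 and 9]{BCR}. By the constant rank theorem, the removed subset has a preimage of measure zero. Thus $\Phi$ is a submersion onto $\mathcal Y$ on an open set of full measure. By the coarea formula \cite[\S3.2]{Fed}, the conditional density on a fiber is proportional to $\pi$ divided by the product of the nonzero singular values of $d\Phi_G$.

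Fix $\xi\in\mathcal Y$. Let $\Theta$ be the tangent space of $\mathcal Y$ at $\xi$, and let $S$ be the range of $J_\xi$. At every point of the fiber, $\Theta=\mathcal L(G)^{-1}S$. By continuity, $\mathcal L(G)\Theta\subset S$ for all $G\in\mathcal A_\xi$. Hence $\mathcal L(G)$ is block triangular in fixed orthonormal bases adapted to $\Theta$ and $S$. The determinant $h(G)$ of the block from $\Theta$ to $S$ is a polynomial that divides $\det\mathcal L(G)$. Finally, the product of the nonzero singular values of $d\Phi_G$ equals the corresponding product for $J_\xi$, divided by $|h(G)|$.
\end{proof}

By fixing its random seed, we may assume that the algorithm in Theorem~\ref{core} is deterministic. Write $\Delta(G)=\det(G_2G_2^\top)$.

\begin{lemma}\label{post}
The information received by the algorithm can be enlarged so that it determines two subspaces $\mathcal U,\mathcal V\subset\R^d$ of equal dimension, at least $d/2$, with the following properties.
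\begin{enumerate}
\item[(i)] It determines $G$ except for the compression $Z=\Pi_{\mathcal U}G|_{\mathcal V}$, where $\Pi_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$.
\item[(ii)] The conditional density of $Z$ is proportional to $e^{-\|Z\|_F^2/2}\prod_{l=1}^p|h_l(Z)|$, where each $h_l$ divides $\Delta$ as a polynomial in $Z$.
\item[(iii)] Almost surely, $Z^{-1}w=\Pi_{\mathcal V}G^{-1}w$ for all $w\in\mathcal U$.
\end{enumerate}
\end{lemma}
\begin{proof}
A product with $W$ consists of one product with $G^\top$ and one with $G$. A product with $A_0$ or $A_0^\top$ consists of one product with $G$ or $G^\top$ and one projection $y=\Pi y_0$. We reveal all intermediate vectors. For each projection, we reveal the full solution of
\[
\begin{pmatrix}I&G_2^\top\\G_2&0\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}y_0\\0\end{pmatrix}.
\]
The determinant of this matrix is $\pm\Delta(G)$.

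Condition on these observations one at a time. A product with $G$ or $G^\top$ restricts the density to an affine subspace. By Lemma~\ref{cond}, a projection restricts it and also multiplies it by the modulus of a divisor of $\Delta$.

Let $U$ be spanned by the vectors multiplied by $G^\top$ and the vectors $(0,z)\in\R^d$. Let $R$ be spanned by the vectors multiplied by $G$ and the vectors $y$. Then $\dim U\le2p+q$ and $\dim R\le p+q$. All the affine constraints are unchanged when we add to $G$ a matrix $X$ with $X^\top U=0$ and $XR=0$.

Next put
\[
R'=R+G^\top U,\qquad R_0=R'\cap(G^\top U)^\perp,\qquad U'=U+GR_0.
\]
Reveal $G$ on $R'$, and then reveal $G^\top$ on $U'$. These are linear observations. Since $GR_0\perp U$ and $G$ is invertible, $\dim U'=\dim R'\le3p+2q$. This is at most $d/2$ when $C_0$ is large. Thus (i) and (ii) hold with $\mathcal U=(U')^\perp$ and $\mathcal V=(R')^\perp$.

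If $y\in\mathcal V$, then $Gy\perp U$, so $Gy=Zy+Gv$ for some $v\in R_0$. Hence $G^{-1}Zy=y-v$. Projecting onto $\mathcal V$ proves (iii).
\end{proof}

We use two published estimates. First, by \cite[Theorem 3.3]{SST},
\begin{equation}\label{sst}
\Prob(\|G^{-1}\|\ge t\sqrt d)\le2.35/t.
\end{equation}
Second, let $G^{(j)}$ be obtained from $G$ by deleting $j$ rows, where $2\le j\le d-2$. By \cite[Proposition 10.2]{HMT}, its pseudoinverse satisfies
\begin{equation}\label{pinv}
\E\|(G^{(j)})^\dagger\|_F^2=\frac{d-j}{j-1},\qquad \E\|(G^{(j)})^\dagger\|\le\frac{e\sqrt d}{j}.
\end{equation}

\begin{lemma}\label{gauss}
Let $s_1\ge\dots\ge s_d$ be the singular values of $G^{-1}$, and put
\[
F=\frac1d\sum_ls_l^2,\qquad
\Xi=\|G_2^\dagger\|\sum_{l\le r}s_l+\|G_2^\dagger\|_F\Big(\sum_{l>r}s_l^2\Big)^{1/2}.
\]
Then $\Xi\le Cd\log(r)/r$ with probability at least $0.99$. Moreover,
\[
\E F^{1/4}\le C,\qquad \Prob(\zeta\le100\mid F)\le CF^{-1/2}.
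\]
\end{lemma}
\begin{proof}
Interlacing gives $\sum_{l>j}s_l^2\le\|(G^{(j)})^\dagger\|_F^2$. Taking $j=\lfloor l/2\rfloor$ in \eqref{pinv}, we obtain $\E s_l^2\le Cd/l^2$ for $l\ge4$. Estimate \eqref{sst} controls $s_1,s_2,s_3$. By Markov's inequality, with probability at least $0.99$,
\[
\sum_{l\le r}s_l\le C\sqrt d\log r,\qquad \|G_2^\dagger\|\le C\sqrt d/r,\qquad \sum_{l>r}s_l^2\le\|G_2^\dagger\|_F^2\le Cd/r.
\]
This proves the first claim. The second follows from $dF\le2s_1^2+\|(G^{(2)})^\dagger\|_F^2$, together with \eqref{sst} and \eqref{pinv}.

For the third, orthogonal invariance lets us replace $e_1$ by $g/\|g\|$, where $g$ is an independent standard Gaussian vector. If $a_l\ge0$ and $\sum a_l=1$, the exponential Markov inequality gives
\[
\Prob\Big(\sum_l a_lg_l^2\le u\Big)\le\sqrt e\prod_l(1+a_l/u)^{-1/2}\le\sqrt{eu}.
\]
The event $\|g\|^2\le2d$ has probability at least $1/2$ and is independent of $g/\|g\|$. Now apply the inequality with $a_l=s_l^2/(dF)$ and $u=2\cdot10^4/F$.
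\end{proof}

Choose an orthonormal basis of $\mathcal U$ from the enlarged information. Let $w$ be one of its vectors, selected uniformly using independent randomness.

\begin{lemma}\label{pivot}
If $C_0$ is sufficiently large, then for every event $\mathcal S$ determined by the enlarged information and every $0<\eta\le1$,
\[
\Prob(\mathcal S,\ \|G^{-1}w\|\ge1/\eta)\ge\frac\eta{11}\big(\Prob(\mathcal S)-0.09\big).
\]
\end{lemma}
\begin{proof}
Condition further on $w$ and on $Z^\top w'$ for all other basis vectors $w'$. These vectors $Z^\top w'$ determine a unit normal $y\in\mathcal V$, with a fixed sign convention. Condition also on the component of $Z^\top w$ orthogonal to $y$. The only remaining variable is $t=w^\top Zy$, and $G$ ranges over a line with direction $wy^\top$. Let $f$ be the conditional density of $t$. Since $Zy=tw$, Lemma~\ref{post}(iii) gives
\begin{equation}\label{y}
y=t\,\Pi_{\mathcal V}G^{-1}w,\qquad \|G^{-1}w\|\ge1/|t|.
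\end{equation}

\emph{Variation of the density.} Let $w_2$ consist of the last $d-r$ entries of $w$. Put $v=G_2^\dagger w_2$ and $\omega=y^\top v$. Replacing $t$ by $t+u$ replaces $G_2^\top$ by $(I+uyv^\top)G_2^\top$. On the range of $G_2^\top$, the map $I+uyv^\top$ fixes every vector orthogonal to $v$. Computing the change of volume, we get
\[
\frac{\Delta(G+uwy^\top)}{\Delta(G)}=(1+u\omega)^2+u^2\|v\|^2\|\Pi y\|^2.
\]
The two complex linear factors of this polynomial are $1+u\omega\pm iu\|v\|\|\Pi y\|$. Each has modulus at least $1-|u\omega|$. By Lemma~\ref{post}(ii), the density contains at most $2p$ such factors. Therefore
\begin{equation}\label{ratio}
f(t+u)\ge f(t)\exp\Big(\frac{t^2-(t+u)^2}2-4p|u\omega|\Big)\qquad\text{if }|u\omega|\le\tfrac12.
\end{equation}

\emph{Size of $\omega$.} Define the event
\[
\mathcal E=\{|\omega|\le1/10\ \text{ and }\ |\omega|\le|t|/(160p)\}.
\]
Averaging over the basis vectors gives $\E\omega^2\le(2/d)\E\|G_2^\dagger\|_F^2\le2/(r-1)$. Next, \eqref{y} shows that $\omega=t\,w^\top Qw$, where
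\[
Q=G^{-\top}\Pi_{\mathcal V}\,[\,0\ \ G_2^\dagger\,].
\]
Split $G^{-1}$ into its $r$ leading singular components and the remainder. This shows that the nuclear norm of $Q$ is at most $\Xi$, whatever $\mathcal V$ is. Hence the average of $|w^\top Qw|$ over the basis vectors is at most $2\Xi/d$. Lemma~\ref{gauss} and Markov's inequality now give
\[
\Prob(\mathcal E^c)\le\frac{200}{r-1}+0.01+\frac{Cp\log r}{r}\le0.05
\]
when $C_0$ is large.

\emph{Mass near zero.} On a fixed line, $\mathcal E$ is a set of values of $t$. For $t\in\mathcal E$ and $|u|\le5$, inequality \eqref{ratio} applies, and $4p|u\omega|\le|tu|/40$.

If $t\in\mathcal E$ and $|t|>4$, the choice $u=-\operatorname{sign}t$ gives $f(t+u)\ge e^{3.4}f(t)$. Integration yields $\Prob(\mathcal E,|t|>4)\le e^{-3.4}<0.04$.

If $t\in\mathcal E$, $|t|\le4$ and $|t'|\le1$, then $f(t')\ge e^{-1}f(t)$. Integrating in both variables, we obtain
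\[
\int_{-\eta}^{\eta}f\ \ge\ \frac{\eta}{4e}\int_{\mathcal E\cap[-4,4]}f.
\]
The event $\mathcal S$ is constant on each line. Averaging over the lines and using \eqref{y} and $4e<11$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{core}]
The variable $1/\zeta$ is the distance from the first row of $G$ to the span of the other rows. It is therefore distributed as the modulus of a standard Gaussian, and $\Prob(\zeta\le20)\ge0.96$. Let $\mathcal S$ be the event that the algorithm answers ``small''. We may assume that $\mathrm{err}\le0.06$, so $\Prob(\mathcal S)\ge0.9$.

Given $G$, the average of $\|G^{-1}w\|^2$ over the basis vectors is at most $2F$. Thus
\[
\Prob(\|G^{-1}w\|\ge1/\eta\mid G)\le\min\{1,2\eta^2F\}\le(2\eta^2F)^{3/4}.
\]
Lemmas~\ref{pivot} and~\ref{gauss} now give
\[
\frac{\eta}{14}\le\Prob(\mathcal S,\|G^{-1}w\|\ge1/\eta)
\le\mathrm{err}+\E\big[\mathbf 1_{\{\zeta\le100\}}(2\eta^2F)^{3/4}\big]
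\le\mathrm{err}+C\eta^{3/2}.
\]
Taking $\eta$ to be a small absolute constant completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Choose an absolute constant $H\ge100$ so that the event
\[
\mathcal G=\{H^{-1}\le\zeta\le H,\quad \|G\|\le H\sqrt d,\quad \|G^{-1}\|\le H\sqrt d\}
\]
has probability at least $1-\delta_0/3$ for every $d$. This is possible by \eqref{sst}, the law of $\zeta$, and the bound $\E\|G\|\le2\sqrt d$. Put $\varepsilon_0=1/(20H^2)$, and assume that $\gamma_1\ge H^4$.

We construct problems for which every $\varepsilon_0$-solution distinguishes $\zeta\le20$ from $\zeta\ge100$ on $\mathcal G$. Suppose that such a problem belongs to $\mathcal P(\gamma,\kappa)$ whenever $\mathcal G$ occurs. Run the given algorithm $\nu$ times independently, stop each run at its budget, and take the majority decision. For a large absolute integer $\nu$, this test has $\mathrm{err}\le2\delta_0/3$. Theorem~\ref{core} forbids this when $r$ and $d$ are large enough. In all the constructions, $b$ and $N$ are independent of $G$. We reach dimension $m$ by padding $A$ and $b$ with zeros, and $M$ with an identity block.

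Let $r_1$ be the least integer $r\ge2$ with $r\ge C_0\nu p\log r$. Let $r_0$ be the least integer $r\ge2$ with $r\ge C_0\log r$. Put
\[
d_0=\lceil\max\{2r_0,C_0\nu q\}\rceil,\qquad d_1=2r_1+d_0.
\]
Then $r_1=O(p\log2p)$ and $d_0=O(q)$.

\medskip
\emph{Case 1: an unknown forward operator.} Take $r=r_1$ and $0\le a\le H^2d$, and set
\[
\sigma=3H^3\sqrt d,\qquad A=\sigma A_0,\qquad N=I,\qquad M=I+aW,\qquad b=\frac{2\rho\sigma}{H}e_1.
\]
The minimum-norm solution $x^\circ$ of $Ax=b$ has norm $2\rho\zeta/H$. On $\mathcal G$, this lies in $[2\rho/H^2,2\rho]$, so $D(1)\le\rho$ by Lemma~\ref{basic}.

On $\mathcal G$ we also have $aW\preceq M\preceq2H^2d\,W$. Since $G^\top W^{-1}G=I$, it follows that
\begin{equation}\label{sandwich}
\tfrac92H^4\,\Pi\preceq A^\top M^{-1}A\preceq\min\{\sigma^2/a,\ 9H^8d^2\}\,\Pi.
\end{equation}
Here $\sigma^2/0=\infty$, and the second upper bound uses $M\succeq I$. By the lower bound, every $x$ with discrepancy at most $2\rho$ satisfies
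\[
\|\Pi x-x^\circ\|\le\rho/H^2\le\|x^\circ\|/2.
\]
In particular, $D(0)>\rho$. Also $\|x^*\|\le\|x^\circ\|$. Every $\varepsilon_0$-solution therefore satisfies
\[
\zeta/2\le H\|x\|/(2\rho)\le2\zeta,
\]
which distinguishes the two ranges of $\zeta$.

First choose $d=2r_1$ and $a=0$. Then $M=I$ is known, and the zero rows of $A$ and $b$ may be deleted. If $\gamma_{r_1}\ge36H^8r_1^2$, then $r_1\le m$, and \eqref{sandwich} shows that the problem belongs to $\mathcal P(\gamma,\kappa)$ on $\mathcal G$. This contradicts Theorem~\ref{core}, applied with no products with $W$. Hence
\begin{equation}\label{l1}
\gamma_{r_1}<36H^8r_1^2.
\end{equation}

Next, if $\gamma_{r_1}\ge9H^4$, choose $d=d_1$ and $a=\sigma^2/\gamma_{r_1}\le H^2d$. On $\mathcal G$, the $r_1$ nonzero eigenvalues of $M^{-1}K$ are at most $\gamma_{r_1}$, and $\|M-I\|\le9H^8d_1^2/\gamma_{r_1}$. If this last bound were at most $\kappa_{d_1}$, then $d_1\le m$ and the problem would belong to $\mathcal P(\gamma,\kappa)$. This again contradicts Theorem~\ref{core}. Hence
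\begin{equation}\label{l2}
\gamma_{r_1}<9H^4\qquad\text{or}\qquad\gamma_{r_1}\kappa_{d_1}<9H^8d_1^2.
\end{equation}

\emph{Case 2: a known forward operator.} Take $d=d_0$, $n=1$ and $a=H^2d$, and set
\[
A=H\sqrt a\,e_1,\qquad N=1,\qquad M=I+aW,\qquad b=2\rho A.
\]
On $\mathcal G$ we have $aW\preceq M\preceq2aW$. The only nonzero eigenvalue $g=A^\top M^{-1}A$ of $M^{-1}K$ thus satisfies
\[
1/2\le H^2\zeta^2/2\le g\le H^2\zeta^2\le H^4.
\]
Consequently $D(0)=2\rho\sqrt g>\rho$, and $D(1)\le\rho$ by Lemma~\ref{basic}.

The exact solution is $x^*=2\rho-\rho/\sqrt g$, and every $\varepsilon_0$-solution has $|x-x^*|\le2\rho\varepsilon_0$. It follows that
\[
0.9/\zeta\le H(2-x/\rho)\le1.6/\zeta,
\]
which distinguishes the two ranges of $\zeta$. Model products reveal nothing about $G$, and $\|M-I\|\le H^4d_0^2$. Theorem~\ref{core} with $r=r_0$ therefore forces
\begin{equation}\label{l3}
\kappa_{d_0}<H^4d_0^2.
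\end{equation}

Finally, \eqref{l1}--\eqref{l3} and $\kappa_{d_1}\le\kappa_{d_0}$ give
\[
1+\gamma_{r_1}\le Cr_1^2,\qquad 1+\kappa_{d_0}\le Cd_0^2,\qquad (1+\gamma_{r_1})(1+\kappa_{d_1})\le Cd_1^2.
\]
Thus $(cr_1,cd_0)$ is admissible for a sufficiently large absolute integer $c$. The bounds on $r_1$ and $d_0$ complete the proof.
\end{proof}

\section{Consequences and examples}\label{sec5}

In this section, $\gamma_1\ge C$ as in Theorem~\ref{main}(b). A \emph{solver} is an algorithm that returns an $\varepsilon_0$-solution of every problem in $\mathcal P(\gamma,\kappa)$ with probability at least $2/3$. The factor $L$ is that of Theorem~\ref{main}(a) with $\varepsilon=\varepsilon_0$.

\subsection{Total number of products}

\begin{corollary}\label{total}
Let $k_*$ be the least positive integer $k$ with $k^2\ge(1+\gamma_k)(1+\kappa_k)$. Some solver uses $O(Lk_*)$ products in total. If a solver uses at most $k\ge1$ products in total, then $Ck\log2k\ge k_*$.
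\end{corollary}
\begin{proof}
The pair $(k_*,k_*)$ is admissible. Every admissible pair has $p+q\ge k_*$, because $\gamma_{p+q}\le\gamma_p$. Now apply Theorem~\ref{main}.
\end{proof}

For example, suppose that $\gamma_j=(J/j)^{2\alpha}$ and $\kappa_j=(J'/j)^{2\beta}$ for $j\le m$, where $\alpha,\beta>0$, $J,J'\ge1$, and $m$ is large. Here $J$ is the number of data components that may lie above the noise level. Up to constants depending on $\alpha$ and $\beta$,
\[
k_*\asymp J^{\frac{\alpha}{\alpha+1}}+(J')^{\frac{\beta}{\beta+1}}+\big(J^\alpha(J')^\beta\big)^{\frac1{\alpha+\beta+1}}.
\]
Nesting a solve with $M$ inside a Krylov iteration leads instead to the product of the first two terms.

\subsection{Exchanging model products for noise products}

\begin{corollary}\label{trade}
Let $\gamma_j=(J/j)^{2\alpha}$ and $\kappa_j=\bar\kappa\ge1$ for $j\le m$, where $\alpha>0$ and $m\ge\sqrt{\bar\kappa}\,J^\alpha$. If the positive integers $p,q$ satisfy
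\[
p\ge J^{\alpha/(\alpha+1)},\qquad q\ge\sqrt{\bar\kappa},\qquad p^\alpha(p+q)\ge\sqrt{\bar\kappa}\,J^\alpha,
\]
then some solver uses $O(Lp)$ model products and $O(Lq)$ noise products. Conversely, the budgets $p,q\ge1$ of every solver satisfy
\[
(p\log2p)^\alpha\,(p\log2p+q)\ge c_\alpha\sqrt{\bar\kappa}\,J^\alpha,
\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{corollary}
\begin{proof}
The hypotheses give $\gamma_p\le p^2$, $\bar\kappa\le q^2$ and $\bar\kappa\gamma_p\le(p+q)^2$. Hence $(2p,2q)$ is admissible. Conversely, every admissible pair $(p',q')$ satisfies $(p')^\alpha(p'+q')\ge\sqrt{\bar\kappa}J^\alpha$. This follows from \eqref{adm} if $p'+q'\le m$, and from the assumption on $m$ otherwise. Now apply Theorem~\ref{main}.
\end{proof}

Take $\alpha=1$ and $\bar\kappa=J^2$. Up to logarithmic factors, the optimal pairs form the curve
\[
pq=J^2,\qquad J^{1/2}\le p\le J.
\]
Algorithm~\ref{alg} moves along this curve by changing the shift $\theta$:
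\[
\begin{array}{l|ccc}
\text{Shift }\theta & 1 & J & J^2\\ \hline
\text{Model products} & J^{1/2} & J^{3/4} & J\\
\text{Noise products} & J^{3/2} & J^{5/4} & J
\end{array}
\]
The first column corresponds to a full inner solve with $M$ at every step, and the last to no inner solve. The two separate minima are $J^{1/2}$ and $J$, and no solver attains both. In this example, the multiplicative cost of an inner--outer iteration is unavoidable if the number of forward solves is to be nearly minimal.

\section{Conclusion}\label{sec6}

Under Assumption~\ref{ass}, a Bayesian linear inverse problem can be solved, and its discrepancy parameter found, using only products with $A$, $A^\top$, $N$ and $M$. The three inequalities \eqref{adm} describe the attainable costs up to logarithmic factors. Their necessity holds for all randomized algorithms, at a fixed small accuracy and for $\gamma_1$ above an absolute constant. The conditioning of the prior covariance does not enter these costs. The conditioning of the noise covariance does, and its cost can be shifted between model products and noise products only at the rate given by the third inequality.

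The results are worst-case statements in exact arithmetic, and we have not tested the method numerically. The exact logarithmic factors, the sharp dependence on $\varepsilon$, and the behavior in floating-point arithmetic remain open.

\end{document}
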